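# Exceptional Exponents in $L_q$ Regularization for Learning Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a combination of many base kernels with $L_2$ regularization can do much better than fixing the combination in advance. This paper determines how much better for ridge regression, when any number of arbitrary base kernels is allowed, and shows that the exponent 2 is exceptional. We measure the sample size needed to learn a class of $N$ orthonormal binary functions, in terms of the ratio $\tau=\kappa/\lambda$ that governs the stability of ridge regression. For $L_2$ regularization it is of order $\max\{\sqrt N/\tau,\ \sqrt N/\tau^{1/4},\ N^{1/3}\}$, for every such class. A similar sharp formula holds for $L_q$ regularization whenever the conjugate exponent $q/(q-1)$ is an integer. For every other $q\in(1,\infty)$, however close to 2, the sample size drops to order $\log N$, with $O(N\log N)$ base kernels and $\tau$ polynomial in $N$. For these exponents, suitable base kernels in fact give a logarithmic guarantee for any finite dictionary and any distribution of binary labels.

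## 1 Introduction

A kernel method with a fixed kernel returns a hypothesis in a space of dimension at most $m$, the sample size, and that space does not depend on the labels. It therefore needs $\Omega(N)$ examples to learn each of $N$ orthonormal functions, such as parities (Allen-Zhu & Li, 2019; Kamath et al., 2020; Hsu, 2021). Learning the kernel escapes this argument. With the $L_1$ regularization of Lanckriet et al. (2004) and one rank-one kernel per target, it is a form of the Lasso, and $O(\log N)$ examples suffice.

Cortes et al. (2009) replaced $L_1$ with $L_2$ regularization, analyzed the stability of the resulting ridge regression algorithm, and observed gains over the uniform combination once the number of base kernels was large. This raises the question of how far such gains can go. If the number and the choice of base kernels are unrestricted, how many examples does the algorithm need, and how much stability must it give up?

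The estimation error of $L_q$ regularization for a given family of kernels has been studied in detail (Cortes et al., 2010; Kloft et al., 2011; Kloft & Blanchard, 2011; Suzuki, 2011). The rates obtained vary continuously with $q$. Closer to our question, Celentano et al. (2021) showed that, under sub-Gaussian and small-ball assumptions, minimum $\ell_p$-norm interpolants with $p>1$ are approximated by polynomially many random features. Chen et al. (2023) gave dimension-free rates for learning the corresponding norm balls with random features. These results suggest that every $q>1$ stays polynomially close to a linear method.

We show that this holds for a discrete set of exponents and fails for all others. Let $r=q/(q-1)$, let $\kappa$ bound the diagonal of the admissible kernels, let $\lambda$ be the ridge parameter, and require $\kappa/\lambda\le\tau$. For every class of $N$ orthonormal binary functions, the sample size needed with the best base kernels has the following order (Theorems 3 and 4).

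| | $\tau\le 1$ | $\tau\ge1$ |
|---|---|---|
| $r$ an integer ($q=2,\frac32,\frac43,\dots$) | $N^{1/r}/\tau$ | $\max\{(N/\sqrt\tau)^{1/r},\ N^{1/(2r-1)}\}$ |
| $r$ not an integer | $N^{1/r}/\tau$ | $\log N$, once $\tau\ge N^{C}$ |

Thus $L_2$ regularization always needs polynomially many examples, while $q=1.99$ and $q=2.01$ need only logarithmically many. The lower bounds hold for every sample and every choice of labels. The upper bounds tolerate label noise. They use base kernels designed for the class and, for $\tau>1$, one irrelevant coordinate of the input. They describe the limits of the method and are not meant as practical kernels.

Several ingredients come from earlier work. For rank-one kernels and integer $r$, the polynomial form of the solution is the tensor representation used by Salzo et al. (2018). Our change of basis is that of Lewis (1978), in the block form found in Manoj and Ovsiankin (2025). The approximation step for non-integer $r$ follows the theory of networks with a non-polynomial activation (Leshno et al., 1993; Mhaskar, 1996). Even integer exponents are also exceptional in $\ell_p$ subspace sketching (Li et al., 2020). To our knowledge, neither the sharp tradeoff nor the dichotomy in sample complexity was known.

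Sections 2 and 3 define the problem and describe its solution. Section 4 proves the lower bounds. Section 5 gives the constructions, whose detailed analysis is in the appendix.

## 2 Optimization Problem

Fix $q\in(1,\infty)$ and $r=q/(q-1)$. Let $K_1,\dots,K_p$ be bounded measurable positive definite symmetric (PDS) kernels on $X$, with Gram matrices $\mathbf K_k$ on the inputs $x_1,\dots,x_m$. Given labels $\mathbf y\in[-1,1]^m$ and $\lambda>0$, the algorithm LKRR solves

$$\min_{\boldsymbol\mu\in\mathcal M}\max_{\boldsymbol\alpha}\ -\lambda\|\boldsymbol\alpha\|^2-\sum_{k=1}^p\mu_k\boldsymbol\alpha^\top\mathbf K_k\boldsymbol\alpha+2\boldsymbol\alpha^\top\mathbf y,\qquad \mathcal M=\{\boldsymbol\mu\ge0:\|\boldsymbol\mu-\boldsymbol\mu_0\|_q\le\Lambda\},$$

where $\boldsymbol\mu_0\ge0$. It returns $h=\sum_i\alpha_iK_{\boldsymbol\mu}(x_i,\cdot)$, with $K_{\boldsymbol\mu}=\sum_k\mu_kK_k$. The case $q=2$ is the algorithm of Cortes et al. (2009). We write $K_0=K_{\boldsymbol\mu_0}$ and absorb $\Lambda$ into $K_1,\dots,K_p$, so that $\Lambda=1$. The lower bounds allow any PDS kernel $K_0$. Set

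$$\kappa=\sup_x\max_{\boldsymbol\mu\in\mathcal M}K_{\boldsymbol\mu}(x,x)=\sup_x\Big[K_0(x,x)+\Big(\sum_{k=1}^pK_k(x,x)^r\Big)^{1/r}\Big].$$

The ratio $\kappa/\lambda$ is the usual stability parameter. For a fixed kernel and residuals bounded by $M$, replacing one example changes $h$ by at most $2M\kappa/\lambda$ (Cortes et al., 2009, Theorem 2).

Inputs are drawn from a distribution $P$, and norms and inner products of functions are those of $L_2(P)$. We take $X=X_0\times[0,1]$, where the last coordinate is uniform and independent of the first coordinate and of the label. Only Sections 5.2 and 5.3 use this coordinate.

Let $f_1,\dots,f_N\colon X_0\to\{\pm1\}$ be orthonormal, with $N\ge2$. Under target $j$, the examples are i.i.d. with $y=\xi f_j(x)$, where $\xi$ is an independent sign of mean $\rho\in(0,1]$. The regression function is thus $\rho f_j$. Fix $\epsilon\in(0,1/2]$.

**Definition 1.** *A choice of base kernels and parameters* learns the class from $m$ examples *if, under every target $j$, $\|h-\rho f_j\|\le\epsilon\rho$ with probability at least $1-\epsilon$. For $\tau\in(0,\infty]$, $m_q(\tau)$ is the least $m$ for which some choice with $\kappa/\lambda\le\tau$ does so.*

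Unless stated otherwise, constants depend only on $q$, $\rho$ and $\epsilon$.

## 3 Form of the Solution

Let $v_k=\boldsymbol\alpha^\top\mathbf K_k\boldsymbol\alpha$ for $k\ge0$, and $V=\|(v_1,\dots,v_p)\|_r$. By the minimax theorem and Hölder's inequality, $\boldsymbol\alpha$ is the unique minimizer of

$$Q(\boldsymbol\alpha)=\lambda\|\boldsymbol\alpha\|^2-2\mathbf y^\top\boldsymbol\alpha+v_0+V.\tag{1}$$

The learned kernel is $K=\sum_{k=0}^p\nu_kK_k$, with

$$\nu_0=1,\qquad\nu_k=(v_k/V)^{r-1}\ \ (k\ge1),\qquad(\mathbf K+\lambda\mathbf I)\boldsymbol\alpha=\mathbf y.\tag{2}$$

If $V=0$, the weights $\nu_1,\dots,\nu_p$ do not affect $h$ and we set them to zero. In all cases $\|(\nu_k)_{k\ge1}\|_q\le1$ and

$$\sum_{k=0}^p\nu_kv_k=v_0+V=\mathbf y^\top\boldsymbol\alpha-\lambda\|\boldsymbol\alpha\|^2\le\frac m{4\lambda}.\tag{3}$$

Let $\phi_k(x)=(\mathbf K_k^{+})^{1/2}(K_k(x_i,x))_{i\le m}\in\mathbb R^m$, where $\mathbf K_k^+$ is the pseudo-inverse. Since $K_k$ is PDS,

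$$h=\sum_{k=0}^p\nu_k(\mathbf K_k^{1/2}\boldsymbol\alpha)^\top\phi_k,\qquad\|\phi_k(x)\|^2\le K_k(x,x).\tag{4}$$

Put $\kappa_k=\mathbb E\|\phi_k(x)\|^2$. By convexity, $\kappa_0+\|(\kappa_k)_{k\ge1}\|_r\le\kappa$. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

**Theorem 1.** *Fix the inputs. There are weights $\omega_1,\dots,\omega_p\ge0$ with $\sum_k\omega_k^r\le1$ such that, for all labels,*

$$\nu_k\le(m\omega_k)^{r-1}\qquad(k\ge1).\tag{5}$$

*If $r$ is an integer, there are also linear maps $\mathbf U\colon(\mathbb R^m)^{\otimes(2r-1)}\to\mathbb R^{mp}$ and $\boldsymbol\Phi\colon\mathbb R^{mp}\to L_2(P)$, independent of the labels, with $\|\mathbf U\|_F\le1$ and $\|\boldsymbol\Phi\|_F^2\le\kappa$, such that for all labels*

$$h=\sum_i\alpha_iK_0(x_i,\cdot)+\boldsymbol\Phi\mathbf U\mathbf T\quad\text{for some }\mathbf T\text{ with }\|\mathbf T\|^2\le\frac{m^{2r}}{4\lambda}.\tag{6}$$

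*Proof.* Let $E$ be the range of $\sum_{k\ge1}\mathbf K_k$. The claims are trivial if $E=0$, and for labels with $V=0$.

Let $\mathbf M$ maximize $\log\det\mathbf M$ over the positive definite operators on $E$ with $\sum_{k\ge1}\operatorname{Tr}(\mathbf K_k\mathbf M)^r\le1$, and set $\omega_k=\operatorname{Tr}(\mathbf K_k\mathbf M)$. The constraint is active, and the Lagrange condition is $\mathbf M^{-1}=c\sum_k\omega_k^{r-1}\mathbf K_k$ on $E$. Multiplying by $\mathbf M$ and taking traces gives $c=\dim E\le m$.

Let $\mathbf B_k=\mathbf K_k^{1/2}\mathbf M^{1/2}$ and $\mathbf g=\mathbf M^{-1/2}\boldsymbol\alpha_E$, where $\boldsymbol\alpha_E$ is the projection of $\boldsymbol\alpha$ on $E$. Then

$$\mathbf K_k^{1/2}\boldsymbol\alpha=\mathbf B_k\mathbf g,\qquad\|\mathbf B_k\|_F^2=\omega_k,\qquad\|\mathbf g\|^2=c\sum_k\omega_k^{r-1}v_k\le mV,$$

the last step by Hölder's inequality. Hence $v_k\le m\omega_kV$, which gives (5).

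Now let $r$ be an integer and discard the $k$ with $\omega_k=0$. Let $\mathbf U_k$ be the tensor product of $\mathbf B_k$ with $r-1$ copies of the linear form $\langle\mathbf B_k^\top\mathbf B_k,\cdot\rangle$ on $\mathbb R^m\otimes\mathbb R^m$. Then

$$\mathbf U_k\mathbf g^{\otimes(2r-1)}=v_k^{r-1}\mathbf B_k\mathbf g,\qquad\|\mathbf U_k\|_F^2\le\omega_k^{2r-1}.$$

Let $\mathbf U$ stack the maps $\omega_k^{(1-r)/2}\mathbf U_k$, and set

$$\boldsymbol\Phi(\mathbf w_1,\dots,\mathbf w_p)=\sum_k\omega_k^{(r-1)/2}\mathbf w_k^\top\phi_k,\qquad\mathbf T=V^{1-r}\mathbf g^{\otimes(2r-1)}.$$

The identity in (6) follows from (4). Moreover $\|\mathbf U\|_F^2\le\sum_k\omega_k^r\le1$ and $\|\boldsymbol\Phi\|_F^2=\sum_k\omega_k^{r-1}\kappa_k\le\kappa$. Finally $\|\mathbf T\|^2\le m^{2r-1}V\le m^{2r}/(4\lambda)$ by (3). □

## 4 Lower bounds

Fix the inputs, and let $J$ be the set of indices $j$ for which *some* label vector in $[-1,1]^m$ yields a hypothesis $h_j$ with $\|h_j-\rho f_j\|\le\rho/2$. If the class is learned, then $\mathbb E|J|\ge N/2$. It therefore suffices to bound $|J|$ for all inputs. We assume $\kappa/\lambda\le\tau$.

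### 4.1 Bounds for all exponents

**Proposition 1.** *For every $q\in(1,\infty)$,* $\ |J|\le(m\tau/\rho^2)^r$ *and* $|J|\le m^r\tau/\rho^2$.

*Proof.* Let $b_{kj}=\|\mathbb E[\phi_k(x)f_j(x)]\|^2$. Bessel's inequality gives $\sum_jb_{kj}\le\kappa_k$. For $j\in J$ we have $\langle h_j,f_j\rangle\ge\rho/2$. By (3), (4) and the Cauchy–Schwarz inequality,

$$\frac{\lambda\rho^2}m\le b_{0j}+\sum_{k\ge1}\nu_k^{(j)}b_{kj},\tag{7}$$

where $\nu^{(j)}$ denotes the weights of $h_j$.

The last sum is at most $(\sum_{k\ge1}b_{kj}^r)^{1/r}$. Taking the $\ell_r$ norm over $j\in J$ gives

$$|J|^{1/r}\lambda\rho^2/m\le\kappa_0+\Big(\sum_{k\ge1}\kappa_k^r\Big)^{1/r}\le\kappa.$$

Alternatively, inserting (5) in (7) and summing over $j$ gives

$$|J|\lambda\rho^2/m\le m^{r-1}\Big(\kappa_0+\sum_{k\ge1}\omega_k^{r-1}\kappa_k\Big)\le m^{r-1}\kappa.\qquad\square$$

### 4.2 Bounds for integer exponents

For integer $r$, the hypotheses factor through three Hilbert–Schmidt operators. This improves $\tau$ to $\sqrt\tau$.

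**Theorem 2.** *If $r$ is an integer, then* $|J|\le\max\{4m,\ 71\,m^r\sqrt\tau/\rho\}$ *and* $|J|\le3m^{2r-1}$.

*Proof.* Let $\mathbf T_j$ be the tensor associated with $h_j$ in (6), and define $\mathbf Z$ on $\mathbb R^J$ by $\mathbf Z\mathbf e_j=\mathbf T_j$. The map $\mathbf e_j\mapsto\rho f_j$ has $|J|$ singular values equal to $\rho$. By (6) it equals

$$\mathbf H_0+\boldsymbol\Phi\mathbf U\mathbf Z+\mathbf E,\qquad\operatorname{rank}\mathbf H_0\le m,\quad\|\mathbf Z\|_F^2\le\frac{|J|m^{2r}}{4\lambda},\quad\|\mathbf E\|_F^2\le\frac{|J|\rho^2}4.$$

We use the standard singular value inequalities

$$\sigma_t(\mathbf A)\le\frac{\|\mathbf A\|_F}{\sqrt t},\quad\sigma_{t+t'-1}(\mathbf{AB})\le\sigma_t(\mathbf A)\sigma_{t'}(\mathbf B),\quad\sigma_{t+t'-1}(\mathbf A+\mathbf B)\le\sigma_t(\mathbf A)+\sigma_{t'}(\mathbf B).$$

Suppose $|J|>4m$, and let $t=\lceil|J|/12\rceil$ and $t'=\lceil|J|/2\rceil$. Then $m+t'+3t-3\le m+(3|J|+1)/4\le|J|$. Hence

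$$\rho\le\sigma_{t'}(\mathbf E)+\sigma_{3t-2}(\boldsymbol\Phi\mathbf U\mathbf Z)\le\frac\rho{\sqrt2}+\frac{m^r\sqrt{|J|\tau}}{2t^{3/2}}\le\frac\rho{\sqrt2}+\frac{12^{3/2}m^r\sqrt\tau}{2|J|},$$

which gives the first bound.

By (6), all hypotheses lie in one space of dimension at most $m+m^{2r-1}$. The projection of each $f_j$, $j\in J$, on that space has squared norm at least $3/4$. These squared norms sum to at most the dimension, which gives the second bound. □

## 5 Upper bounds

Let $\mathbf F$ be the $N\times m$ matrix with entries $f_k(x_i)$, and let $\mathbf f=(f_1,\dots,f_N)$.

Our constructions use $\boldsymbol\mu_0=0$. In each of them, almost surely, the Gram matrices take finitely many values, and $h$ depends continuously on $\boldsymbol\mu_0$. The results therefore also hold for a small positive $\boldsymbol\mu_0$, as in the original formulation, after adjusting the constants.

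### 5.1 Rank-one kernels

For $\tau\le1$, the obvious base kernels are optimal.

**Proposition 2.** *For every $q\in(1,\infty)$ there is a $C_1$ such that, if $m\ge C_1N^{1/r}$, the kernels $K_k(x,x')=f_k(x)f_k(x')$ learn the class with $\kappa/\lambda\le C_1N^{1/r}/m$.*

The proof is in Appendix A. Together with Proposition 1, it shows that

$$m_q(\tau)=\Theta(N^{1/r}/\tau)\qquad\text{for all }q\in(1,\infty)\text{ and }\tau\le1.\tag{8}$$

### 5.2 Integer exponents

To go further, we split the input space. Examples in a small part determine $\boldsymbol\alpha$, and larger features on the remainder amplify the prediction.

For a constant $a\in(0,1)$, let

$$A=X_0\times[0,a],\qquad I=\{i:x_i\in A\},\qquad n=am,\qquad u_i=y_i1_{i\in I}.$$

Given $s\ge1$, let $s(x)=1$ on $A$ and $s(x)=s$ elsewhere, and put $\beta_i=s(x_i)\alpha_i$. We take $\lambda=1$ and include among the base kernels

$$K_*(x,x')=s(x)^2\,1_{x=x'}.$$

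The inputs are almost surely distinct, so $v_*=\|\boldsymbol\beta\|^2$.

**Lemma 1.** *Let $V'$ be the $\ell_r$ norm of $(\mathbf u^\top\mathbf K_k\mathbf u/4)_k$ over the base kernels other than $K_*$. Then*

$$\tfrac12\|\boldsymbol\beta-\mathbf u/2\|^2+(V-v_*)\le V'+2m/s^2.$$

*Proof.* Write $Q(\boldsymbol\alpha)=\sum_i(\alpha_i^2-2y_i\alpha_i+\beta_i^2)+V-v_*$. For $i\in I$ the summand equals $2(\beta_i-u_i/2)^2-u_i^2/2$. For $i\notin I$ it is at least $\beta_i^2-2|\beta_i|/s\ge\beta_i^2/2-2/s^2$. The claim follows from $Q(\boldsymbol\alpha)\le Q(\mathbf u/2)\le-\|\mathbf u\|^2/2+V'$. □

**Proposition 3.** *Let $r\ge2$ be an integer. There is a $C_2\ge1$ such that, if $C_2N^{1/(2r-1)}\le m\le N^{1/r}$, some family of $N+1$ base kernels learns the class with $\kappa/\lambda\le C_2(N/m^r)^2$.*

The proof is in Appendix B. We can now determine the sample complexity for integer $r$.

**Theorem 3.** *Let $r=q/(q-1)$ be an integer. For every class of $N\ge2$ orthonormal binary functions and every $\tau\in(0,\infty]$,*

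$$m_q(\tau)=\Theta\Big(\max\Big\{\frac{N^{1/r}}\tau,\ \frac{N^{1/r}}{\tau^{1/(2r)}},\ N^{1/(2r-1)}\Big\}\Big).$$

*Proof.* For the lower bound, Proposition 1 gives the first term. Theorem 2 gives the third term, and also the second when $\tau\ge1$. When $\tau\le1$, the second term is at most the first.

For the upper bound, let $m_1=\lceil C_2\max\{N^{1/r}\tau^{-1/(2r)},N^{1/(2r-1)}\}\rceil$. If $m_1\le N^{1/r}$, Proposition 3 applies with $\kappa/\lambda\le\tau$. Otherwise, Proposition 2 applies with

$$m=\lceil C_1N^{1/r}\max\{1,1/\tau\}\rceil=O(\max\{m_1,N^{1/r}/\tau\}).\qquad\square$$

### 5.3 Non-integer exponents

The weight update (2) can be made to act as the activation function

$$\psi(t)=t(1+t^2)^{r-1}=\sum_{i\ge0}\binom{r-1}it^{2i+1}\qquad(\text{series for }|t|<1).$$

If $r$ is an integer, $\psi$ is a polynomial. Otherwise none of these coefficients vanishes.

The next proposition shows that LKRR can simulate any one-layer network with activation $\psi$, applied to the empirical correlations $\hat{\mathbf t}=\mathbf{Fu}/\sqrt{n|I|}$. It does not require orthonormality, and it allows any labels in $\{\pm1\}$.

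**Proposition 4.** *Let $G(\mathbf t)=\sum_{l=1}^L\mathbf c_l\,\psi(\mathbf b_l^\top\mathbf t)$ with $\mathbf b_l,\mathbf c_l\in\mathbb R^N$, and let $\delta>0$. Let $D\ge2$ be an upper bound on $L$, $m$, $1/\delta$ and all $\|\mathbf b_l\|_1$, $\|\mathbf c_l\|_1$. There are $L+1$ base kernels, with $\kappa/\lambda\le D^{O(1)}$, such that whenever the inputs are distinct and $n/2\le|I|\le2n$, every $x$ outside the sample satisfies*

$$\Big|h(x)-1_{x\notin A}\sqrt{|I|/n}\;G(\hat{\mathbf t})^\top\mathbf f(x)\Big|\le\delta.$$

We also need a small network that acts as a threshold.

**Lemma 2.** *Let $r$ be a non-integer. There are $c,C>0$ such that, for every integer $d\ge1$, some function $g(t)=\sum_{l=1}^{2d}c_l\psi(\eta_lt)$ with $|\eta_l|\le1$ and $|c_l|\le C^d$ satisfies*

$$|g(t)|\le3e^{-cd}\quad(|t|\le\rho/4),\qquad|g(t)-t|\le3e^{-cd}\quad(3\rho/4\le t\le2).$$

The proofs are in Appendices C and D. Write $R(h)=\mathbb E(h(x)-y)^2$.

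**Theorem 4.** *Suppose that $r=q/(q-1)$ is not an integer.*

*(a) There is a $C$ such that, for every class of $N\ge2$ orthonormal binary functions and all $\tau\ge N^C$,*

$$m_q(\tau)=\Theta(\log N).$$

*The upper bound uses $O(N\log N)$ base kernels.*

*(b) There is a $C'$, depending only on $\epsilon$, with the following property. Let $f_1,\dots,f_N\colon X_0\to\{\pm1\}$ be arbitrary, with $N\ge2$, and let $m\ge C'\log N$. There is a finite family of base kernels such that, for every conditional distribution of $y\in\{\pm1\}$ given the first coordinate of $x$, with probability at least $1-\epsilon$,*

$$R(h)\le\min_{\|\mathbf w\|_1\le1}R(\mathbf w^\top\mathbf f)+\epsilon.$$

*Proof.* Let $\bar{\mathbf t}=\mathbb E[y\,\mathbf f(x)]$, and let $\delta\le1/4$ be a small constant. Each entry of $\mathbf{Fu}$ is a sum of $m$ i.i.d. variables in $[-1,1]$, and $\mathbb E\,\mathbf{Fu}=n\bar{\mathbf t}$. By Hoeffding's inequality, if $m\ge C(a,\delta,\epsilon)\log N$, then with probability at least $1-\epsilon$,

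$$\big||I|/n-1\big|\le\delta,\qquad\|\hat{\mathbf t}-\bar{\mathbf t}\|_\infty\le\delta.$$

We work on this event.

(a) Here $\bar{\mathbf t}=\rho\mathbf e_j$. Take $a=\epsilon^2/4$, $\delta\le\rho/4$ and $m=O(\log N)$. Apply Lemma 2 with $d=O(\log N)$ such that $3e^{-cd}\le\delta/N$, and let $G(\mathbf t)=(g(t_1),\dots,g(t_N))$. Then $\|G(\hat{\mathbf t})-\rho\mathbf e_j\|_1\le2\delta$.

Proposition 4 applies with $L=2dN$ and $D=N^{O(1)}$. It gives $\|h-\rho f_j\|\le\rho\sqrt a+O(\delta)$, which is at most $\epsilon\rho$ for small $\delta$.

For the lower bound, fixed inputs and binary labels produce at most $2^m$ hypotheses. Each is within $\rho/2$ of at most one $\rho f_j$. Hence $2^m\ge N/2$.

(b) Take $a=\epsilon/2$, and let

$$W(\mathbf t)=\operatorname*{argmin}_{\|\mathbf w\|_1\le1}\ \|\mathbf w^\top\mathbf f\|^2-2\mathbf w^\top\mathbf t+\delta\|\mathbf w\|_2^2 .$$

This map is continuous and odd. Since $R(\mathbf w^\top\mathbf f)=\|\mathbf w^\top\mathbf f\|^2-2\mathbf w^\top\bar{\mathbf t}+1$, the function $\bar h=W(\hat{\mathbf t})^\top\mathbf f$ has risk within $5\delta$ of the minimum in the statement.

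Consider the closed span of the functions $\psi(\mathbf b^\top\mathbf t)$ in $C([-2,2]^N)$. It contains $(\mathbf b^\top\mathbf t)^{2i+1}$ for all $\mathbf b$ and $i$, by induction on $i$. Indeed, subtract the first $i$ Taylor terms from $\psi(\eta\mathbf b^\top\mathbf t)$, divide by $\binom{r-1}i\eta^{2i+1}\ne0$, and let $\eta\to0$. These powers span the odd polynomials, which are dense in the odd continuous functions.

Thus some $G$ as in Proposition 4 satisfies $\|G-W\|_1\le\delta$ on the cube. For the resulting kernels, $|h-1_{x\notin A}\bar h|=O(\delta)$ almost everywhere, with an absolute constant. Since $|\bar h|\le1$, we get $R(h)\le R(\bar h)+a+O(\delta)$. A small $\delta$ depending only on $\epsilon$ completes the proof. □

The polynomial size of $\tau$ in part (a) is unavoidable. By Proposition 1, learning from $O(\log N)$ examples requires $\tau=\Omega(N/\log^rN)$.

## 6 Conclusion

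We determined the best sample size that $L_2$ kernel learning can achieve on orthonormal binary classes, at every level of the stability parameter, and did the same for all $q$ with an integer conjugate exponent. For $\tau\le1$, one formula covers every exponent. For large $\tau$, the exponents $2,\frac32,\frac43,\dots$ are the only ones in $(1,\infty)$ that cannot reach a logarithmic sample size. For non-integer $r$, we have not determined the exact dependence on $\tau$ in the range $1<\tau<N^C$.

## A Proof of Proposition 2

*Proof.* Let $\delta=(\epsilon^2/7)^2$ and $\lambda=\delta m$. Since $\kappa=N^{1/r}$, the ratio $\kappa/\lambda$ is as claimed.

Let $\mathbf z=\mathbf F\boldsymbol\alpha$ and $r'=2r/(2r-1)\le2$. By (2), $h=\mathbf w^\top\mathbf f$ with $w_k=\nu_kz_k$. The number $\ell=\|\mathbf w\|_{r'}$ satisfies $\ell=\|\mathbf z\|_{2r}$ and $\mathbf w^\top\mathbf z=\ell^2$.

Let $\mathbf d=\mathbf w-\rho\mathbf e_j$, $\boldsymbol\zeta=\mathbf y-\rho\mathbf F^\top\mathbf e_j$ and $\mathbf G=\mathbf{FF}^\top$. Each entry of $\mathbf F\boldsymbol\zeta$, and each $G_{jk}$ with $k\ne j$, is a sum of $m$ independent, centered, bounded variables. Its $2r$-th absolute moment is therefore $O(m^r)$. By Markov's inequality, with probability at least $1-\epsilon$, both $\mathbf F\boldsymbol\zeta$ and $(G_{jk})_{k\ne j}$ have $\ell_{2r}$ norm $O(N^{1/(2r)}\sqrt m)$. For $C_1$ large, this is at most $\theta=\delta^2\rho m/2$.

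Equation (2) reads $\lambda\boldsymbol\alpha=\boldsymbol\zeta-\mathbf F^\top\mathbf d$. Take the inner product with $\mathbf F^\top\mathbf d$ and use $\mathbf z^\top\mathbf d\ge\ell(\ell-\rho)$ to get

$$\lambda\ell(\ell-\rho)+\|\mathbf F^\top\mathbf d\|^2\le\theta(\ell+\rho).$$

It follows that $\ell\le\rho+2\theta/\lambda=\rho(1+\delta)$, and then that $\|\mathbf F^\top\mathbf d\|^2\le\lambda\rho^2/4+3\rho\theta\le\delta\rho^2m$.

Since $(\mathbf{Gd})_j=md_j+\sum_{k\ne j}G_{jk}w_k$, we obtain

$$m|d_j|\le\sqrt m\,\|\mathbf F^\top\mathbf d\|+\theta\ell\le2\sqrt\delta\,\rho m.$$

Finally, $\|\mathbf w\|_2\le\ell$, so

$$\|h-\rho f_j\|^2=\|\mathbf w\|_2^2-\rho^2-2\rho d_j\le7\sqrt\delta\,\rho^2=\epsilon^2\rho^2.\qquad\square$$

## B Proof of Proposition 3

*Proof.* Take $a=\epsilon^2/2$. Let $\delta>0$ be small, and assume $(N/\delta^2)^{1/(2r-1)}\le m\le N^{1/r}$. In this proof, constants in $O(\cdot)$ do not depend on $\delta$. Put $\eta=\delta^{1/(2r)}$, so that $m^{-1/2}\le\eta$.

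The base kernels are $K_*$ and

$$K_k(x,x')=\gamma\,s(x)s(x')f_k(x)f_k(x'),\qquad\gamma^r=\frac\delta N,\qquad s=\frac{2N}{\delta\rho^{2r-2}n^r}\ge\frac2\delta .$$

Then $\kappa\le2s^2$, which is the required bound once $\delta$ is fixed.

Let $\mathbf z=\mathbf F\boldsymbol\beta$ and $\theta=\gamma^rV^{1-r}$. Outside the sample, $h=\bar h$ on $A^c$ and $h=\bar h/s$ on $A$, where

$$\bar h=s\theta\sum_kz_k^{2r-1}f_k.$$

Dividing row $i$ of the linear system in (2) by $s(x_i)$ gives

$$\big(s(x_i)^{-2}+\nu_*\big)\beta_i+\theta\big[\mathbf F^\top(\mathbf F\boldsymbol\beta)^{2r-1}\big]_i=y_i/s(x_i),\tag{9}$$

where powers of vectors are taken entrywise.

*Estimates on the sample.* Let $\mathbf z^0=\mathbf{Fu}$. For $k\ne j$, $z_k^0$ is a sum of $m$ independent centered variables bounded by 1. Hence $\mathbb E|z_k^0|^t=O(m^{t/2})$ for each fixed $t$. Set

$$\mathbf R=\mathbf F^\top(\mathbf z^0)^{2r-1},\qquad b=(2r-1)\sum_{k\ne j}(z_k^0)^{2r-2}\ge0.$$

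Let $z_k^{(i)}=z_k^0-u_if_k(x_i)$, which is independent of the $i$-th example. Expanding $(z_k^{(i)})^{2r-1}$ around $z_k^0$ and using $f_k^2=1$ gives

$$R_i-bu_i=f_j(x_i)(z_j^0)^{2r-1}+\sum_{k\ne j}f_k(x_i)(z_k^{(i)})^{2r-1}+O\Big(\sum_{k\ne j}(1+|z_k^0|)^{2r-3}\Big).$$

We bound the three terms in turn.

- The first is at most $m^{2r-1}$ in absolute value.
- By orthonormality and independence, the second has second moment $O(Nm^{2r-1})$. This is $O(N^2m^{2r-3})$, because $m^2\le N$.
- By Minkowski's inequality, the third has second moment $O(N^2m^{2r-3})$.

By the inequalities of Markov and Chebyshev, with probability at least $1-\epsilon$ all of the following hold:

$$|I|=n+O(\sqrt m),\qquad z_j^0=\rho n+O(\sqrt m),\qquad\|\mathbf z^0\|_{2r}^{2r}=O(Nm^r),$$

$$\sum_{k\ne j}(z_k^0)^{4r-2}=O(Nm^{2r-1}),\qquad\|\mathbf R-b\mathbf u\|=O(m^{2r-1/2}+Nm^{r-1}).$$

We work on this event.

*The coefficient of the target.* In Lemma 1 we have $V'=\gamma\|\mathbf z^0\|_{2r}^2/4=O(\eta^2m)$ and $2m/s^2=O(\eta^2m)$. Thus $\|\boldsymbol\beta-\mathbf u/2\|=O(\eta\sqrt m)$ and $V-v_*=O(\eta^2m)$. For small $\delta$, this gives

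$$V=\frac n4(1+O(\eta)),\qquad\nu_*\ge\frac12,\qquad z_j=\frac{\rho n}2(1+O(\eta)).$$

The choice of $s$ then yields

$$s\theta z_j^{2r-1}=\rho(1+O(\eta)),\qquad s\theta=O(m^{1-2r}).\tag{10}$$

*The other coefficients.* Let $c\in(0,1]$ solve $(1+\nu_*)c+\theta bc^{2r-1}=1$. Hold $\nu_*$ and $\theta$ at their values for the solution. The left side of (9) is then the gradient of a $\nu_*$-strongly convex function of $\boldsymbol\beta$. At the point $c\mathbf u$, the residual of (9) is $\theta c^{2r-1}(\mathbf R-b\mathbf u)-(\mathbf y-\mathbf u)/s$. Therefore

$$\|\boldsymbol\beta-c\mathbf u\|\le2\big(\theta\|\mathbf R-b\mathbf u\|+\sqrt m/s\big)=O(\sqrt m/s+1),$$

where we used $\theta=O(\delta/(Nm^{r-1}))$ and $s=\Theta(N/(\delta m^r))$.

Let $\mathbf d=\mathbf z-c\mathbf z^0=\mathbf F(\boldsymbol\beta-c\mathbf u)$. The last bound gives $\|\mathbf d\|_\infty=O(m/s+\sqrt m)$. Since $\gamma^r\|\mathbf z\|_{2r}^{2r}\le V^r$, we also have $\|\mathbf d\|_{2r}^{2r}=O(Nm^r/\delta)=O(sm^{2r})$. Hence

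$$\sum_kd_k^{4r-2}\le\|\mathbf d\|_\infty^{2r-2}\|\mathbf d\|_{2r}^{2r}=O\big(s^{3-2r}m^{4r-2}+Nm^{2r-1}/\delta\big)=O(\delta m^{4r-2}),$$

using $r\ge2$, $s\ge2/\delta$ and $N\le\delta^2m^{2r-1}$. It follows that $\sum_{k\ne j}z_k^{4r-2}=O(\delta m^{4r-2})$.

With (10) and orthonormality, this gives $\|\bar h-\rho f_j\|=O(\eta)$. Since $\bar h$ and $f_j$ do not depend on the last coordinate,

$$\|h-\rho f_j\|^2=(1-a)\|\bar h-\rho f_j\|^2+a\|\bar h/s-\rho f_j\|^2\le a\rho^2+O(\eta).$$

This is at most $\epsilon^2\rho^2$ for a sufficiently small constant $\delta$. □

## C Proof of Proposition 4

*Proof.* Constants here depend only on $r$. Let $\gamma\in(0,1)$ be small and $s=\gamma^{-r-1}$. The base kernels are $K_*$ and, for $l=1,\dots,L$,

$$K_l(x,x')=\gamma\Big(1_{x=x'\in A}+\frac{\chi_l(x)\chi_l(x')}n\Big),\qquad\chi_l=\begin{cases}\mathbf b_l^\top\mathbf f&\text{on }A,\\2\gamma^{-r}\mathbf c_l^\top\mathbf f&\text{on }A^c.\end{cases}$$

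The assumption on $I$ implies $|I|\ge1$, $n\ge1/2$ and $\|\hat{\mathbf t}\|_\infty\le\sqrt2$. Hence

$$\mathbf u^\top\mathbf K_l\mathbf u=\gamma|I|\big(1+(\mathbf b_l^\top\hat{\mathbf t})^2\big)=O(\gamma D^3).$$

Put $\vartheta=\sqrt\gamma D^2$, and assume that it is smaller than a small constant times $1/D$. Lemma 1 gives $\|\boldsymbol\beta-\mathbf u/2\|=O(\vartheta)$ and $V-v_*=O(\vartheta^2)$. Thus

$$\|\boldsymbol\alpha_I\|=\tfrac12\sqrt{|I|}\,(1+O(\vartheta)),\qquad V=\tfrac14|I|\,(1+O(\vartheta)).$$

Define

$$T_l=\frac{\sum_i\alpha_i\chi_l(x_i)}{\sqrt n\,\|\boldsymbol\alpha_I\|},\qquad\Gamma=\Big(\frac{\|\boldsymbol\alpha_I\|^2}V\Big)^{r-1}\frac{\|\boldsymbol\alpha_I\|}{\sqrt n}.$$

Then $v_l=\gamma\|\boldsymbol\alpha_I\|^2(1+T_l^2)$. By (2), for $x$ outside the sample,

$$h(x)=\gamma^r\,\Gamma\sum_l\psi(T_l)\chi_l(x).$$

Since $|\chi_l(x)|/s(x)\le2D$ everywhere, we have $\sum_i\alpha_i\chi_l(x_i)=\mathbf b_l^\top\mathbf{Fu}/2+O(\vartheta D\sqrt m)$. Therefore

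$$T_l=\mathbf b_l^\top\hat{\mathbf t}+O(\vartheta D^{3/2}),\qquad2\Gamma=\sqrt{|I|/n}\,(1+O(\vartheta)).$$

On arguments of size $O(D)$, $|\psi|=O(D^{2r-1})$ and $|\psi'|=O(D^{2r-2})$. So on $A^c$, $h$ differs from $\sqrt{|I|/n}\,G(\hat{\mathbf t})^\top\mathbf f$ by $O(\vartheta D^{2r+2})$. On $A$, $|h|=O(\gamma^rD^{2r+1})$.

Both errors are at most $1/D\le\delta$ if $\gamma=D^{-C}$ with $C$ large. With this choice, $\kappa\le s^2+\sum_l\sup_xK_l(x,x)\le D^{O(1)}$. □

## D Proof of Lemma 2

*Proof.* For $|t|\le2$, let

$$\pi(t)=t\,\Pr\big[\mathrm{Bin}(d,t^2/4)\ge d\rho^2/16\big].$$

This is a polynomial $\sum_{i\le d}\pi_it^{2i+1}$, with $\sum_i|\pi_i|\le\sum_i\binom di2^{d-i}=3^d$. By Hoeffding's inequality, it satisfies both required bounds with $2e^{-cd}$ in place of $3e^{-cd}$, where $c=2(3\rho^2/64)^2<\log2$. It remains to approximate $\pi$ within $2^{-d}$ on $[-2,2]$.

Let $a_i=\binom{r-1}i$. Since $r$ is not an integer, no $a_i$ vanishes. The ratio $|a_{i+1}/a_i|=|r-1-i|/(i+1)$ tends to 1 and is eventually at most 1. Hence $2^{-i}/C_r\le|a_i|\le C_r$ for some $C_r$.

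Let $k=2d$ and $\zeta\in(0,1/8]$, and set $\pi_i=0$ for $i>d$. Solve the Vandermonde system

$$\sum_{l=1}^kc_l'\,(l/k)^i=\frac{\pi_i\zeta^{-i}}{a_i},\qquad0\le i<k.$$

The coefficients of the $l$-th Lagrange polynomial for the nodes $1/k,\dots,k/k$ have absolute sum at most

$$\frac{(2k)^{k-1}}{(l-1)!\,(k-l)!}\le(4e)^k.$$

Thus $\sum_l|c_l'|\le(C_3/\zeta)^d$, where $C_3$ depends only on $r$.

Put $\eta_l=\sqrt{\zeta l/k}$ and $c_l=c_l'/\eta_l$. The Taylor coefficients of $g$ and $\pi$ then agree below degree $2k+1$. So for $|t|\le2$,

$$|g(t)-\pi(t)|\le\sum_l|c_l'|\sum_{i\ge k}C_r\zeta^i2^{2i+1}\le4C_r(16C_3\zeta)^d.$$

This is at most $2^{-d}$ for a small constant $\zeta$. With $\zeta$ fixed, $|c_l|\le C^d$. □
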